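# Interaction order of future conditional hazards and the depth of boosted trees in landmarking supermodels

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how deep the trees of a boosted landmarking supermodel have to be. When the covariates keep changing, high-order interactions contribute little to the future conditional hazard, however the underlying bounded hazard depends on the covariate history. Sums of trees of depth $d$ approximate its logarithm with error of order $d^{-1/(4H)}$, whatever the number $p$ of covariates, and this order is sharp. Here $H=1/2$ for jumping or diffusing covariates and $H=1$ for differentiable ones. The result covers independent non-Markovian covariates, correlated Gaussian processes and weakly interacting Markov processes. We deduce that early-stopped gradient boosting estimates the conditional survival curves from $n$ subjects at the rate $(\log p/\log n)^{1/(4H)}$, with no sparsity or smoothness assumption on the hazard. In high dimensions, no estimator has a better rate.

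*Some key words:* Boosting; Dynamic prediction; Interaction; Landmarking; Minimax rate; Survival analysis.

## 1. Introduction

Registries and monitoring devices record many covariates that change during follow-up, and a prognosis should be revised when they do. Landmarking (van Houwelingen, 2007) achieves this by regressing the event history after a time $s$ on the covariate value $W(s)$. Its target is the *future conditional hazard* $\lambda(t,s,w)$, as opposed to the *hazard* given the whole covariate history. Sandqvist (2026) estimates $\log\lambda$ by fitting boosted trees to a stack of landmark datasets, and proposes this supermodel for high-dimensional covariates.

A sum of trees of depth $d$ contains interactions of order at most $d$ (Friedman, 2001). Sandqvist's universal approximation result is accordingly proved with depth $p+2$, whereas the accompanying simulations use depths one and three. For baseline covariates, only an assumption on the hazard could close this gap. A future conditional hazard, however, is not an arbitrary function, because its sections at all landmarks derive from a single hazard (Jewell & Nielsen, 1993). How much interaction can it contain?

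Existing theory does not appear to address this question. Putter & van Houwelingen (2017) describe the attenuation of landmark coefficients when the hazard follows a Cox model. The consistency results for boosting in Lee et al. (2021) and Sandqvist (2026) concern a fixed dimension, and the kernel methods of Bagkavos et al. (2025) and Bladt & Furrer (2025) rely on smoothness and few covariates. In ordinary regression with a Gaussian design, Bizeul & Klartag (2025) obtain the rate $(\log p/\log n)^{1/2}$ by assuming that the regression function is Lipschitz.

In this paper, we show that the movement of the covariates alone bounds the interactions in $\log\lambda$, uniformly in $p$. The depth required for accuracy $\varepsilon$ is of order $\varepsilon^{-4H}$. The required sample size is $p$ raised to a power of the same order, whereas $p$ binary baseline covariates require a sample size of order $2^p$. The upper bound is proved for a gradient boosting algorithm run for finitely many steps, so no approximate maximizer is assumed.

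Several ideas are borrowed. Learning through low-order approximation is due to Linial et al. (1993), and the use of noise sensitivity for this purpose to Klivans et al. (2004). Gains of regularity by averaging are known from Golse et al. (1988) and Catellier & Gubinelli (2016), and our Lemma 2 is a dual form of a variance bound of the type in Kipnis & Varadhan (1986). The transfer of low-order approximations to graphical models through local samplers, used in Lemma 3, follows Chandrasekaran et al. (2026) and Feng et al. (2026). The boosting recursion is adapted from Zhang & Yu (2005).

## 2. Proposed method

### 2.1. Model specification

Let follow-up be $[0,1]$, and let $(N_i,Y_i,W_i)$, $i=1,\dots,n$, be independent copies of $(N,Y,W)$. Here $N$ counts the event and $Y$ is the at-risk indicator. The càdlàg process $W$ takes values in $\mathbb R^p$ and is defined on all of $[0,1]$, although it is observed only while the subject is at risk. We write $W_j$ for its $j$th coordinate and $\bar W(t)$ for its history.

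Given $W$, the subject starts at risk and leaves either through the event, with hazard $\alpha(t)=\alpha\{t,\bar W(t)\}$, or through censoring, with hazard $\gamma(t)=\gamma\{t,\bar W(t)\}$.

**Assumption 1 (Boundedness).** The hazards are measurable, with $\Lambda_L\le\alpha\le\Lambda_U$ and $0\le\gamma\le\Lambda_U$ for given constants $0<\Lambda_L<\Lambda_U$.

Let $\mathcal H$ be the class of all such pairs. Put $G(t)=\exp\{-\int_0^t(\alpha+\gamma)\}$, which lies in $[e^{-2\Lambda_U},1]$. The future conditional hazard and the associated survival curve are

$$
\lambda(t,s,w)=\frac{E\{\alpha(t)G(t)\mid W(s)=w\}}{E\{G(t)\mid W(s)=w\}},\qquad S(t,s,w)=\exp\Big\{-\int_s^t\lambda(u,s,w)\,du\Big\}.\tag{1}
$$

If $\gamma$ does not depend on $W$, then $S$ is the probability of surviving to $t$ given survival to $s$ and $W(s)=w$. Let $\pi_s$ be the law of $W(s)$ and let $\pi(ds,dw)=ds\,\pi_s(dw)$. As in Sandqvist (2026), hazards are compared under the measure

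$$
\mu(dt,ds,dw)=1(s\le t)\,E\{G(t)\mid W(s)=w\}\,dt\,\pi(ds,dw).
$$

**Assumption 2 (Movement).** For some $\kappa>0$ and $H\in[1/2,1]$, with $\rho(v)=\exp(-\kappa|v|^{2H})$, one of the following holds.

(I) The processes $W_1,\dots,W_p$ are independent, and any two square-integrable functions of $W_j(s)$ and $W_j(u)$ have correlation at most $\rho(s-u)$.

(G) The process $W$ is Gaussian, and any two linear functions of $W(s)$ and $W(u)$ have correlation at most $\rho(s-u)$.

(M) We have $H=1/2$, and $W$ is a stationary Markov jump process on $\{0,1\}^p$ in which every flip of a single coordinate has intensity at least $\kappa$. The law $\pi_0$ is a Markov random field on a graph of degree at most $\Delta$. Its full conditionals $a_j(w)=\pi_0(w_j=1\mid w_{-j})$ lie in $[\eta,1-\eta]$ and satisfy $\max a_j-\min a_j\le\varepsilon_0$. Here $\Delta\ge1$, $\eta>0$, and $\varepsilon_0=\varepsilon_0(\Delta,\eta)>0$ is specified in the proof of Lemma 3.

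These conditions concern the law of $W$ before selection by survival. Nothing is assumed about its law among the survivors. The estimation results need one further condition.

**Assumption 3 (Regularity).** For some integer $K\ge2$ and all $j,s,u$,

$$E\{W_j(s)-W_j(u)\}^2\le K|s-u|^{2H}.$$

In case (I), $W_j$ takes values in $\{0,\dots,K\}$ and $1/K\le\mathrm{pr}\{W_j(s)=0\}\le1-1/K$. In case (G), $|EW_j(s)|\le K$ and the covariance matrix $\Sigma_s$ of $W(s)$ has eigenvalues in $[1/K,K]$.

Throughout, $c$, $C$ and $n_0$ are positive constants depending only on the constants in the assumptions. They never depend on $p$.

### 2.2. Estimation

Draw independent uniform landmarks $U_{iq}$, $q=1,\dots,Q$, independently of the data. Let $\psi(x)=\min\{\max(e^x,\Lambda_L),\Lambda_U\}$ and $\Psi(x)=\int_0^x\psi$. With $F_{iq}(t)=F\{t,U_{iq},W_i(U_{iq})\}$, define

$$
M_n(F)=\frac1{nQ}\sum_{i,q}\Big[\int_{U_{iq}}^1F_{iq}(t)\,dN_i(t)-\int_{U_{iq}}^1Y_i(t)\Psi\{F_{iq}(t)\}\,dt\Big].
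$$

When $\log\Lambda_L\le F\le\log\Lambda_U$, this is Sandqvist's Poisson criterion up to an additive constant. Outside that range the exponential is continued linearly, which gives the matching loss of the truncated link (Auer et al., 1996).

The admissible split points are the multiples of $\delta=1/\lceil n^{1/100}\rceil$ for $t$ and $s$, and the multiples of $1/n$ in $[-n,n]$ for the covariates. Let $\mathcal T$ be the set of trees of depth at most $d$ with these split points and leaf values in $\{-1,0,1\}$. Starting from $F_0=0$, with learning rate $\nu=n^{-3/4}$, set

$$
F_{k+1}=F_k+\nu g_k,\qquad g_k\in\arg\max_{g\in\mathcal T}M_n'(F_k)g\qquad(k=0,\dots,n-1),
$$

where $M_n'(F)g$ is the directional derivative. The estimator is $\hat\lambda=\psi(F_n)$, and $\hat S$ is obtained by inserting it in (1). The exponents are chosen for convenience.

*Remark 1 (Tree search).* The maximization over $\mathcal T$ is exact, and our results do not cover the greedy splitting used in standard software. In cases (I) and (M), with the least depth allowed by Theorem 2, there are at most $C\delta^{-4}(Cp)^d$ distinct nodes. Dynamic programming then finds $g_k$ in time polynomial in $n$, $p$ and $Q$.

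## 3. Large sample properties

We begin with the population result. Let $\mathcal F_d$ consist of all finite sums of trees in $(t,s,w)$ of depth at most $d$, with arbitrary split points and leaf values. Two *reference models* will show sharpness. In the first, the coordinates are independent fair Bernoulli variables, each redrawn at the times of its own Poisson process of rate $\kappa$, so that $H=1/2$. In the second, they are independent standard stationary Gaussian processes with correlation function $\rho$.

**Theorem 1 (Depth).** *Let $d\ge3$.*

*(i) Under Assumptions 1 and 2, for every $p$,*

$$
\inf_{F\in\mathcal F_d}\|F-\log\lambda\|_{\mu,2}\le 2C_0\,\frac{\Lambda_U}{\Lambda_L}\,e^{2\Lambda_U}\,\{\kappa(d-2)\}^{-1/(4H)},
$$

*where $C_0=1$ in cases (I) and (G), and $C_0$ depends only on $\Delta$ and $\eta$ in case (M).*

*(ii) In either reference model with $p\ge5(d+1)$, the infimum is at least $c\,d^{-1/(4H)}$ for some member of $\mathcal H$.*

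No such bound holds at a single landmark $s_0$, because later hazards may be arbitrary functions of $W(s_0)$. However, an interaction of order $k$ decorrelates within a time of order $k^{-1/(2H)}$, and one bounded random variable cannot be strongly correlated with many nearly orthogonal ones. High-order interactions can therefore matter only at a small fraction of the landmarks. The theorem is thus specific to the supermodel, which averages over them.

Since $\alpha$ may oscillate arbitrarily in $t$, we compare $\hat\lambda$ with $\bar\lambda$, the $\mu$-weighted average of $\lambda$ over each interval of the $t$-grid, with $(s,w)$ held fixed. Survival curves need no such averaging, and we put

$$
R(\hat S)=\Big\{E\int\sup_{t\in[s,1]}|\hat S(t,s,w)-S(t,s,w)|^2\,d\pi\Big\}^{1/2}.
$$

**Theorem 2 (Rate of boosting).** *Suppose that Assumptions 1–3 hold, $n\ge n_0$, $p\ge\log n$ and $2+\log n/\log p\le d\le(\log_2n)/4$. Then, for every $Q\ge1$ and uniformly over $\mathcal H$,*

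$$
\big(E\|\log\hat\lambda-\log\bar\lambda\|_{\mu,2}^2\big)^{1/2}+R(\hat S)\le C\Big(\frac{\log p}{\log n}\Big)^{1/(4H)}.
$$

**Theorem 3 (Optimality).** *Fix any law of $W$ satisfying Assumptions 2 and 3, and let $n\ge n_0$ and $p\ge(\log n)^2$. Every estimator $\tilde S$, even one that is given this law and the complete covariate paths, satisfies*

$$
\sup_{\mathcal H}R(\tilde S)\ge c\,\min\Big(1,\frac{\log p}{\log n}\Big)^{1/(4H)}.
$$

The proofs are in Sections B–D of the supplementary material. For $p\ge(\log n)^2$, uniform consistency is therefore possible exactly when $\log p=o(\log n)$. Boosting attains the optimal rate without knowing $H$ or $\kappa$, and one landmark per subject suffices.

## 4. Examples

*Example 1 (Linear mixed model).* Let $W(s)=A+Bs$, where $(A,B)$ is Gaussian in $\mathbb R^{2p}$, with bounded means and covariance eigenvalues in $[1/L,L]$. For vectors $x$ and $y$,

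$$
\mathrm{var}\{x^{\mathrm T}W(s)-y^{\mathrm T}W(u)\}\ge L^{-1}(|x-y|^2+|sx-uy|^2)\ge\frac{|x|^2(s-u)^2}{2L}.
$$

Since $\mathrm{var}\{x^{\mathrm T}W(s)\}\le2L|x|^2$, case (G) holds with $H=1$ and $\kappa=1/(8L^2)$. Assumption 3 also holds. For this standard covariate model from joint modelling, the minimax rate is $(\log p/\log n)^{1/4}$.

*Example 2 (Interacting diagnoses).* Let each binary covariate be redrawn at unit rate from a logistic regression on at most $\Delta$ others. Suppose that the intercepts are bounded, the coefficients are symmetric and sufficiently small, and the process starts in equilibrium. Case (M) and Assumption 3 hold, and the minimax rate is $(\log p/\log n)^{1/2}$.

*Example 3 (Common clock).* Redraw $p$ fair Bernoulli variables simultaneously at rate $\kappa\ge0$. The simulations of Sandqvist (2026) also use a common clock, and $\kappa=0$ gives baseline covariates. The maximal correlation between $W(s)$ and $W(u)$ is $e^{-\kappa|s-u|}$, as in the first reference model, but the conclusions fail.

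To see this, use the hazard (6) of Section D. If $\xi$ is the parity of $W(0)$, then $E\{\xi\mid W(s)\}$ is $e^{-\kappa s}$ times the parity of $W(s)$. By (7), the approximation error is bounded away from zero for all $d<p$. If instead $\xi$ assigns an independent random sign to each value of $W(0)$, then half of the signs are unseen when $n\le2^{p-1}$, and the minimax risk is bounded away from zero. Fast mixing alone therefore cannot replace Assumption 2.

## 5. Discussion

Restricting the depth of boosted trees is usually regarded as an assumption about the outcome. In a landmarking supermodel, the cost of the restriction can be bounded from the covariate dynamics and the range of the hazard alone.

The rates are logarithmic because $\mathcal H$ is very large, and the constants have not been optimized. The results describe scaling and should not be read as tuning rules for a given sample. The threshold $\varepsilon_0$ in case (M) is small, and we do not know how much dependence can be allowed. Covariates rougher than Brownian motion and greedily grown trees also remain to be studied.

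## Supplementary material

The material after the references contains extensions of the model and all proofs.

---

# Supplementary material

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. For a bounded functional $\xi$ of $W$, let $m_\xi(s,w)=E\{\xi\mid W(s)=w\}$, in a jointly measurable version obeying the same bounds as $\xi$.

## A. Model extensions

Suppose that $p_0$ further covariates are constant in time and that Assumption 2 holds given their values. Applying Lemma 1 below conditionally gives Theorem 1(i) with $d-2$ replaced by $d-2-p_0$, provided this is positive.

Suppose next that $Z$ satisfies Assumption 2 and that $W(s)$ is a measurable one-to-one transformation of $Z(s)$, with each $Z_j(s)$ determined by at most $b$ coordinates of $W(s)$. A function of $r$ coordinates of $Z(s)$ then involves at most $br$ coordinates of $W(s)$. Hence Theorem 1(i) holds with $d-2$ replaced by $\lfloor(d-2)/b\rfloor$. This covers Gaussian copulas and sparse recursive structural equations with additive noise.

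Finally, one may append up to $\exp(n^{1/100})$ arbitrary covariates that are jointly independent of $(N,Y,W)$. They do not change $\lambda$, and they enter Section C only through the size of $\mathcal T$. The bound (4) remains valid, so Theorem 2 holds with $p$ counting only the original covariates.

## B. Proof of Theorem 1(i)

### B.1. Reduction to one inequality

In cases (I) and (M), let $V_r$ be the space of sums of functions of at most $r$ coordinates. In case (G), let it be the space of polynomials of degree at most $r$, which are also such sums. Let $e_s(f)$ be the squared distance from $f$ to $V_r$ in $L^2(\pi_s)$.

**Lemma 1.** *Under Assumption 2, for bounded $\xi$, any 1-Lipschitz function $\chi$ and $r\ge1$,*

$$
\int_0^1e_s[\chi\{m_\xi(s,\cdot)\}]\,ds\le4C_0^2(\kappa r)^{-1/(2H)}\,\mathrm{var}(\xi).
$$

To deduce the theorem, take $r=d-2$ and fix $t$. By (1), $\log\lambda=\log m_{\alpha(t)G(t)}-\log m_{G(t)}$. The two functionals are bounded below by $\Lambda_Le^{-2\Lambda_U}$ and $e^{-2\Lambda_U}$, and their standard deviations are at most $\Lambda_U/2$ and $1/2$. Apply Lemma 1 to each term and use $d\mu\le dt\,d\pi$. This gives the asserted bound for the function obtained by projecting each $\log\lambda(t,s,\cdot)$ onto $V_r$.

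That function has the form $\sum_{|A|\le r}f_A(t,s,w_A)$. At arbitrarily small cost, set it to zero at those $(t,s)$ where the $L^2(\pi_s)$ norm of some summand exceeds a large constant. Each summand is then a square-integrable function of at most $d$ variables. Linear combinations of orthant indicators are dense in $L^2$ of a finite Borel measure on $\mathbb R^d$, and each such indicator is a tree of depth at most $d$. This proves part (i).

### B.2. Proof of Lemma 1 in cases (I) and (G)

In case (I), let $\mathcal L_k$ be the Hoeffding space of order $k$ for the independent paths $W_1,\dots,W_p$. In case (G), let it be the $k$th Wiener chaos of the centred process. Define $\mathcal L_k(s)\subseteq\mathcal L_k$ in the same way from $W(s)$. These spaces give orthogonal decompositions of the square-integrable functions of $W$ and of $W(s)$; see O'Donnell (2014, Ch. 8) and Janson (1997, Chs. 2 and 4).

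The projection of $\mathcal L_k(u)$ onto $\mathcal L_k(s)$ is a direct sum of $k$-fold tensor products in case (I), and a symmetric $k$th tensor power in case (G). Each factor has norm at most $\rho(s-u)$, so the projection has norm at most $\rho(s-u)^k$.

For $k\ge1$, let $\xi_k$ be the component of $\xi$ in $\mathcal L_k$. Its projection $X_k(s)$ onto $\mathcal L_k(s)$ is the $k$th component of $m_\xi\{s,W(s)\}$. With $x=\int\|X_k(s)\|^2ds$, we have

$$
x=E\Big\{\xi_k\int X_k(s)\,ds\Big\},\qquad
\Big\|\int X_k(s)\,ds\Big\|^2\le\iint\rho(s-u)^k\|X_k(s)\|\,\|X_k(u)\|\,ds\,du\le x\int_{\mathbb R}\rho^k.
$$

The last integral equals $2\Gamma\{1+1/(2H)\}(\kappa k)^{-1/(2H)}$, and the gamma factor is at most one. By the Cauchy–Schwarz inequality,

$$
\int_0^1\|X_k(s)\|^2\,ds\le2(\kappa k)^{-1/(2H)}\|\xi_k\|^2.\tag{2}
$$

To handle $\chi$, construct a copy $W'$ of $W(s)$. In case (I), keep each coordinate with probability $e^{-1/r}$ and otherwise redraw it, independently across coordinates. In case (G), take a jointly Gaussian copy with cross-covariance $e^{-1/r}\Sigma_s$. If $f\{W(s)\}$ has components $f_k$, then

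$$
\mathcal E_s(f):=\tfrac12E[f\{W(s)\}-f(W')]^2=\sum_k(1-e^{-k/r})\|f_k\|^2.
$$

The series shows that $e_s(f)\le2\mathcal E_s(f)$, and the definition shows that $\mathcal E_s(\chi\circ f)\le\mathcal E_s(f)$. Since $H\ge1/2$, we have $(1-e^{-k/r})k^{-1/(2H)}\le r^{-1/(2H)}$. Summing (2) with the weights $1-e^{-k/r}$ proves the lemma with $C_0=1$. ∎

### B.3. Proof of Lemma 1 in case (M)

Let $\omega(w,w')$ be the transition intensities. Define

$$
\mathcal D(f,g)=\sum_{w\ne w'}\pi_0(w)\omega(w,w')\{f(w')-f(w)\}\{g(w')-g(w)\},
$$

and write $\mathcal D(f)=\mathcal D(f,f)$. The first step bounds the expected sum of squared revisions of a landmark prediction. It does not use weak dependence.

**Lemma 2.** *We have $\int_0^1\mathcal D\{m_\xi(s,\cdot)\}\,ds\le4\,\mathrm{var}(\xi)$.*

*Proof.* Write $m_s=m_\xi(s,\cdot)$ and denote the integral by $x$. Choose $g_s$ so that $\int g_sf\,d\pi_0=\mathcal D(m_s,f)$ for all $f$, and put $X=\int_0^1g_s\{W(s)\}\,ds$. Then $EX=0$ and $E(\xi X)=x$. Let

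$$v_s(w)=E\Big[\int_s^1g_u\{W(u)\}\,du\;\Big|\;W(s)=w\Big].$$

Expanding the square gives $EX^2=2\int\mathcal D(m_s,v_s)\,ds\le2\{x\int\mathcal D(v_s)\,ds\}^{1/2}$.

By the Markov property, the martingale $E\{X\mid\bar W(s)\}$ equals $\int_0^sg_u\{W(u)\}\,du+v_s\{W(s)\}$. Its expected sum of squared jumps is $\int\mathcal D(v_s)\,ds$, which is therefore at most $EX^2$. Thus $EX^2\le4x$, and $x^2\le4x\,\mathrm{var}(\xi)$. ∎

Let $X\sim\pi_0$, let $X^j$ be $X$ with coordinate $j$ flipped, and put $\mathcal I(f)=\sum_jE\{f(X^j)-f(X)\}^2$.

**Lemma 3.** *For every $f$ and $r\ge1$, we have $e_0(f)\le C_0^2\,\mathcal I(f)/r$.*

*Proof.* Colour the graph properly with $\Delta+1$ colours. For $z\in[0,1]^p$, let $T(x,z)$ be the Gibbs sweep that starts from $x$, visits the colours in order, and resets coordinate $k$ to $1(z_k\le a_k)$, with $a_k$ evaluated at the current state. If $Z$ is uniform and independent of $X$, then $X'=T(X,Z)$ has law $\pi_0$.

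Changing $x_j$ or $z_j$ affects the output only in the ball $B_j$ of radius $\Delta+1$ about $j$. Let $\beta=\beta(\Delta)$ bound the size of any ball of radius $\Delta+2$. Let $o_j(x)$ be the oscillation of $f$ over the states that agree with $x$ outside $B_j$. There are at most $2^\beta$ such states. Any two are joined by at most $\beta$ flips in $B_j$, and their probabilities differ by a factor of at most $\eta^{-\beta}$. Each coordinate lies in at most $\beta$ balls, so

$$
\sum_jE\{o_j(X)^2\}\le C_1\mathcal I(f),\qquad C_1=C_1(\Delta,\eta).
$$

Given $(X,X')$, all intermediate states of the sweep are known, and the $Z_k$ are independent and uniform on intervals of length at least $\eta$. If $T(X^j,Z)\ne X'$, the first updated coordinate at which the two sweeps disagree is a neighbour $k$ of $j$. This requires $Z_k$ to fall in a known interval of length at most $\varepsilon_0$. The conditional probability of disagreement is hence at most $\Delta\varepsilon_0/\eta$. Setting $\varepsilon_0=\eta/(2\beta\Delta C_1)$, we obtain

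$$
\sum_jE\,\mathrm{var}\{f(X')\mid X,Z_{-j}\}\le C_1\mathcal I(f),\qquad E\,\mathcal I[f\{T(\cdot,Z)\}]\le\frac{\mathcal I(f)}{2\beta}.\tag{3}
$$

Consider a stationary sequence of sweeps $X_{l-1}=T(X_l,Z_l)$, $l\ge1$, ending at $X_0$. A sweep with all $z_k\le\eta$ forgets its input. Thus $X_l$ is almost surely a function of $Z_{l+1},Z_{l+2},\dots$, and $f(X_0)$ is a function of the independent variables $Z_{lk}$. Let $\iota_{lk}$ be its expected variance given all of them except $Z_{lk}$. Using the first part of (3) once and the second part $l-1$ times gives

$$\sum_k\iota_{lk}\le C_1(2\beta)^{1-l}\mathcal I(f).$$

Give $Z_{lk}$ the weight $\beta^l$. Let $P$ be the sum of the Hoeffding components of $f(X_0)$ whose variables have total weight at most $r$. Since $\iota_{lk}$ is the total squared norm of the components involving $Z_{lk}$,

$$
\|f(X_0)-P\|^2\le r^{-1}\sum_{l,k}\beta^l\iota_{lk}\le2\beta C_1\mathcal I(f)/r.
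$$

It remains to show that $E(P\mid X_0)\in V_r$. Each colour update is reversible, so the same joint law can be generated from $X_0$ and independent auxiliary uniform variables as follows. Obtain $X_l$ from $X_{l-1}$ by a sweep in reverse colour order. Then draw $Z_{lk}$ from the interval determined by $X_l$ and $X_{l-1}$ at $k$ and its neighbours.

With the auxiliary variables fixed, $Z_{lk}$ and each coordinate of $X_l$ depend on at most $\beta$ coordinates of $X_{l-1}$, and hence on at most $\beta^l$ coordinates of $X_0$. Thus $P$, as a function of $X_0$, belongs to $V_r$, and so does its average over the auxiliary variables. Jensen's inequality completes the proof with $C_0^2=2\beta C_1$. ∎

Since $\mathcal I(\chi\circ f)\le\mathcal I(f)\le\mathcal D(f)/\kappa$, Lemmas 2 and 3 give Lemma 1 in case (M).

## C. Proof of Theorem 2

Let $r=\lfloor c_0\log n/\log p\rfloor$, where $c_0\le1$ is chosen below. If $r=0$, the theorem is trivial because the errors are bounded. We may thus assume that $1\le r\le\log n\le p\le n$ and $p^r\le n^{c_0}$. Also $r+2\le d$. Let $\mathcal C(B)$ consist of the linear combinations of trees in $\mathcal T$ whose absolute coefficients sum to at most $B$.

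### C.1. An oracle inequality

Let $B=n^{1/16}$ and fix $F^\circ\in\mathcal C(B)$. Put $D_k=M_n(F^\circ)-M_n(F_k)$ and $x_k=M_n'(F_k)g_k$. Since $M_n$ is concave, $\mathcal T=-\mathcal T$ and $\psi$ is $\Lambda_U$-Lipschitz,

$$
D_k\le(B+k\nu)x_k,\qquad D_{k+1}\le D_k-\nu x_k+\Lambda_U\nu^2/2.
$$

Hence

$$(B+k\nu)D_{k+1}\le\{B+(k-1)\nu\}D_k+(B+k\nu)\Lambda_U\nu^2/2.$$

Summing over $k$ and using $D_0\le B(1+\Lambda_U)$ gives $D_n\le C\{B^2/(n\nu)+n\nu^2\}\le Cn^{-1/8}$.

Let $M=EM_n$, and note that $F_n\in\mathcal C(n^{1/4})$. We bound the expected supremum of $M_n-M$ separately for each $q$ and, in the exposure term, for each $t$. Every piece is an average over independent subjects of a Lipschitz function of one value of $F$. Symmetrization, contraction and the maximal inequality for a finite class (Boucheron et al., 2013, §§2.5 and 11.3) yield

$$
E\sup_{\mathcal C(n^{1/4})}(M_n-M)\le Cn^{1/4}\Big(\frac{\log|\mathcal T|}{n}\Big)^{1/2}\le Cn^{-1/9},
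$$

because $\log|\mathcal T|\le C2^d\log(np)$ and $2^d\le n^{1/4}$. Therefore $E\{M(F^\circ)-M(F_n)\}\le Cn^{-1/9}$.

If $F$ is constant in $t$ on each grid interval, then $M(F)=\int\{F\bar\lambda-\Psi(F)\}\,d\mu$. So $M(\log\bar\lambda)-M(F)$ is the $\mu$-integral of the middle term in

$$
\frac{\{\psi(x)-\psi(y)\}^2}{2\Lambda_U}\le\Psi(x)-\Psi(y)-\psi(y)(x-y)\le\frac{\Lambda_U(x-y)^2}{2},
$$

evaluated at $x=F$ and $y=\log\bar\lambda$. These inequalities hold because $\psi$ is nondecreasing and $\Lambda_U$-Lipschitz. We conclude that

$$
E\|\hat\lambda-\bar\lambda\|_{\mu,2}^2\le C\|F^\circ-\log\bar\lambda\|_{\mu,2}^2+Cn^{-1/9}.\tag{4}
$$

### C.2. Choice of the comparator

**Lemma 4.** *Let $|f|\le1$ and $u\in[0,1]$. The projection of $f$ onto $V_r$ in $L^2(\pi_u)$ has a version $P$ and an approximation $\tilde P$ such that, for all $s,s'$,*

$$
\|P\{W(s)\}-P\{W(s')\}\|\le p^{Cr}|s-s'|^{1/2},\qquad\|(P-\tilde P)\{W(s)\}\|\le p^{Cr}/n.
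$$

*Here $\tilde P$ is a combination of products of at most $r$ indicators $1(w_j\ge x)$ at admissible split points, with absolute coefficients summing to at most $p^{Cr}$. The constant $C$ does not depend on $c_0$.*

*Proof.* In case (I), $P$ is a sum of at most $(p+1)^r$ Hoeffding components. By inclusion–exclusion, each has a version bounded by $2^r$. Each is a combination of at most $(K+1)^r$ point indicators, and each point indicator is a signed sum of at most $2^r$ admissible products.

In case (M), $P$ is a multilinear polynomial of norm at most one. The discrete derivative $\partial_j$ has operator norm at most $1+\eta^{-1/2}$ on $L^2(\pi_0)$. By Taylor's formula, for every $w$, the coefficient of $\prod_{j\in A}w_j$ equals

$$\sum_{A'\supseteq A,\ |A'|\le r}\partial_{A'}P(w)\prod_{j\in A'\setminus A}(-w_j).$$

Taking norms bounds it by $p^{Cr}$. In both discrete cases we take $\tilde P=P$. The first inequality of the lemma then follows from $|P|\le p^{Cr}$ and $\mathrm{pr}\{W(s)\ne W(s')\}\le Kp|s-s'|$.

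In case (G), expand $P$ in normalized Hermite products of $z=\Sigma_u^{-1/2}\{w-EW(u)\}$. There are at most $(p+1)^r$ terms, with coefficients bounded by one. The absolute monomial coefficients of each Hermite product sum to at most $r!\le p^r$, and those of each $z_j$, as a function of $w$, sum to at most $Cp$. Thus the absolute monomial coefficients of $P$ sum to at most $p^{Cr}$.

Define $\tilde P$ by replacing every $w_j$ with

$$[w_j]=-p+n^{-1}\sum_{i=1}^{2pn}1(w_j\ge-p+i/n),$$

whose absolute coefficients sum to $3p$. The $L^{2r}$ norms of $W_j(s)$, of $W_j(s)-W_j(s')$ and of $W_j(s)-[W_j(s)]$ are at most $Cr^{1/2}$ times $1$, $|s-s'|^{1/2}$ and $n^{-1}+e^{-cp^2/r}$, respectively. Since $p^2/r\ge\log n\log p$, the exponential is at most $1/n$ for $n\ge n_0$. Telescoping each monomial and applying Hölder's inequality proves both bounds. ∎

Fix an interval $I$ of the $t$-grid. Put $\xi=\delta^{-1}\int_I\alpha G\,dt$, $\xi'=\delta^{-1}\int_IG\,dt$ and $f_s=\log m_\xi(s,\cdot)-\log m_{\xi'}(s,\cdot)$. Then $f_s=\log\bar\lambda(t,s,\cdot)$ when $t\in I$ and $s$ lies to the left of $I$. By Lemma 1, the function

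$$\epsilon(s)=e_s\{m_\xi(s,\cdot)\}+e_s\{m_{\xi'}(s,\cdot)\}+e_s(f_s)$$

has integral at most $Cr^{-1/(2H)}$.

Let $A_s=P_s\{W(s)\}$ be the projection of $\xi$ onto $\{P\{W(s)\}:P\in V_r\}$, with $P_s$ chosen by Lemma 4 after rescaling. Then

$$
\|A_s-A_u\|^2=E\{(\xi-A_u)A_s\}+E\{(\xi-A_s)A_u\}.
$$

Since $\xi-A_u$ is orthogonal to $P_s\{W(u)\}$, the first term is at most $\|\xi\|\,\|P_s\{W(s)\}-P_s\{W(u)\}\|$. The second term is symmetric. Hence $\|A_s-A_u\|^2\le p^{Cr}\delta^{1/2}$ for $|s-u|\le\delta$. The same holds for $\xi'$. Both functionals are bounded away from zero, so

$$
\|f_s\{W(s)\}-f_u\{W(u)\}\|^2\le C\{\epsilon(s)+\epsilon(u)\}+p^{Cr}\delta^{1/2}.
$$

In each grid interval $I'$ to the left of $I$, choose a point $u$ at which $\epsilon$ does not exceed its average over $I'$. Let $F^\circ$ on $I\times I'$ be the function $\tilde P$ that Lemma 4 associates with $f_u$. On all other cells put $F^\circ=0$; these have total $\mu$-measure at most $\delta$.

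The indicator of $I\times I'$ is a signed sum of four quadrant indicators, and $r+2\le d$. Therefore

$$
F^\circ\in\mathcal C(4\delta^{-2}p^{Cr}),\qquad\|F^\circ-\log\bar\lambda\|_{\mu,2}^2\le Cr^{-1/(2H)}+p^{Cr}\delta^{1/2}.
$$

Choose $c_0$ so that $p^{Cr}\le n^{1/400}$. Then $F^\circ\in\mathcal C(n^{1/16})$ for $n\ge n_0$. As $r\le\log n$, negative powers of $n$ are negligible, and (4) gives

$$E\|\hat\lambda-\bar\lambda\|_{\mu,2}^2\le Cr^{-1/(2H)}.$$

The same bound holds for the logarithms, since both functions lie in $[\Lambda_L,\Lambda_U]$.

Finally, the weight $E\{G(t)\mid W(s)=w\}$ varies by a factor of at most $e^{2\Lambda_U\delta}$ within a grid interval. Hence $|\int_s^t(\bar\lambda-\lambda)|\le C\delta$, and

$$
\sup_t|\hat S-S|\le\int_s^1|\hat\lambda-\bar\lambda|\,dt+C\delta.
$$

The weight is also bounded below, so squaring and integrating completes the proof. ∎

## D. Proofs of Theorem 1(ii) and Theorem 3

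### D.1. A family of hazards

We first define a vector $z(s)$ of length $p'\ge cp$ as a function of $\{s,W(s)\}$.

- In case (I), $z_j(s)=1\{W_j(s)=0\}-\mathrm{pr}\{W_j(s)=0\}$ and $p'=p$.
- In case (G), $z(s)=\Sigma_s^{-1/2}\{W(s)-EW(s)\}$ and $p'=p$.
- In case (M), $z_j(s)=W_j(s)-a_j\{W(s)\}$, where $j$ ranges over at least $p/(\Delta+1)$ pairwise nonadjacent vertices.

For fixed $s$, the coordinates of $z(s)$ are independent and centred. In case (M) this holds conditionally on the other vertices. In every case, Assumption 3 gives

$$E|z(s)-z(u)|^2\le Cp'|s-u|^{2H}.$$

In case (G) this uses the Frobenius norm bounds $\|\Sigma_s^{-1/2}-\Sigma_u^{-1/2}\|_F^2\le C\|\Sigma_s-\Sigma_u\|_F^2\le CE|W(s)-W(u)|^2$.

Let $D$ be an integer with $b=\lfloor p'/D\rfloor\ge5$. Take disjoint blocks $z^{(1)},\dots,z^{(D)}$ of length $b$, and put $v_l=z^{(l)}/|z^{(l)}|$ and $\Phi=v_1\otimes\dots\otimes v_D$. Then $|\Phi|=1$, and for a constant $C_2\ge1$,

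$$
\|E\{\Phi(s)\Phi(s)^{\mathrm T}\}\|_{\mathrm{op}}\le(C_2/b)^D,\qquad1-E\langle\Phi(s),\Phi(u)\rangle\le C_2D|s-u|^{2H}.
$$

The first bound follows from independence of the blocks, because $|z_j|$ is bounded away from zero in the discrete cases and $v_l$ is uniform on the sphere in case (G). For the second, use

$$
1-\langle\Phi(s),\Phi(u)\rangle\le\sum_l\{1-\langle v_l(s),v_l(u)\rangle\}\le2\sum_l\frac{|z^{(l)}(s)-z^{(l)}(u)|^2}{|z^{(l)}(s)|^2}.
$$

In the discrete cases the denominators are at least $cb$. In case (G), apply the Cauchy–Schwarz inequality with $E|z^{(l)}|^{-4}=\{(b-2)(b-4)\}^{-1}$ and the Gaussian fourth-moment bound for the numerators.

Divide $[0,1/2)$ into $J=\lceil(2C_2D)^{1/(2H)}\rceil$ intervals $I_j$ of length $h=1/(2J)$. Let $\theta_1,\dots,\theta_J$ be independent standard Gaussian vectors in $\mathbb R^{b^D}$, independent of $W$. Define $f_\theta(s,w)=\langle\theta_j,\Phi(s,w)\rangle$ for $s\in I_j$, and $f_\theta=0$ for $s\ge1/2$.

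Given $W$, the integral $X_\theta=\int f_\theta\{s,W(s)\}\,ds$ is centred normal with variance

$$\sigma^2=\sum_j\Big|\int_{I_j}\Phi(s)\,ds\Big|^2.$$

We have $\sigma^2\le h/2$ and $E\sigma^2\ge h/4$, so $E\sigma\ge(h/8)^{1/2}$. Let $\xi_\theta$ be the sign of $X_\theta$, breaking ties by the sign of the first entry of $\Phi(0)$. Put $m_\theta=1(s<1/2)\,m_{\xi_\theta}$. Averaging over $\theta$, with inner products in $L^2(\pi)$,

$$
E\langle m_\theta,f_\theta\rangle_\pi=E|X_\theta|\ge cD^{-1/(4H)},\qquad E\|f_\theta\|_\pi^2\le1.\tag{5}
$$

For a sign $\xi$ determined by $\bar W(1/2)$, consider the member of $\mathcal H$ given by

$$
\gamma=0,\qquad\alpha(t)=\Lambda_L+(\Lambda_U-\Lambda_L)\,1(t>1/2,\ \xi=1).\tag{6}
$$

Let $s<1/2<t$, and write $m=m_\xi(s,w)$, $y_L=e^{-\Lambda_L(t-1/2)}$ and $y_U=e^{-\Lambda_U(t-1/2)}$. Then

$$
\lambda=\frac{\Lambda_Uy_U(1+m)+\Lambda_Ly_L(1-m)}{y_U(1+m)+y_L(1-m)},\qquad
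S=\tfrac12e^{-\Lambda_L(1/2-s)}\{y_U(1+m)+y_L(1-m)\}.
$$

Thus $\log\lambda=\phi_t(m)$ with $\phi_t'\ge c$ on $[-1,1]$. Also, $S(1,s,w)$ is a known affine function of $m$ whose slope is bounded away from zero.

### D.2. Proof of Theorem 1(ii)

Write $m=1(s<1/2)\,m_\xi$. Suppose that $m$ is orthogonal in $L^2(\pi)$ to every function of $s$ and at most $d$ covariates. Every leaf of a tree of depth $d$ involves at most $d$ covariates. Hence, for $F\in\mathcal F_d$ and $t>1/2$,

$$\langle m,\phi_t(m)-F(t,\cdot)\rangle_\pi=\langle m,\phi_t(m)-\phi_t(0)\rangle_\pi\ge c\|m\|_\pi^2.$$

The Cauchy–Schwarz inequality on $\{s<1/2\}$ and integration over $t$ give

$$
\|F-\log\lambda\|_{\mu,2}\ge c\|m\|_\pi.\tag{7}
$$

Both reference models satisfy Assumption 3. Take $D=d+1$. Reflecting the paths in one block, by $w_j\mapsto1-w_j$ or $w_j\mapsto-w_j$, preserves the law of $W$. It changes the signs of $\Phi$, $\xi_\theta$ and $m_\theta$. A function of at most $d$ covariates omits some block and is therefore orthogonal to $m_\theta$. By (5), some $\theta$ has $\|m_\theta\|_\pi\ge cD^{-1/(4H)}$, and (7) completes the proof. ∎

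### D.3. Proof of Theorem 3

Take $D=\lceil6\log n/\log p\rceil$. For $n\ge n_0$ we have $D\le\log n\le p^{1/2}$, so $b\ge5$ and $C_2/b\le p^{-1/3}$. Hence $(C_2/b)^D\le n^{-2}$. For any fixed $g$ with $|g|\le1$, the variable $\langle g,f_\theta\rangle_\pi$ is centred normal with variance

$$
\sum_j\Big|\int_{I_j}E[g\{s,W(s)\}\Phi(s)]\,ds\Big|^2\le(C_2/b)^D\le n^{-2}.
$$

Draw $\theta$ and generate data from (6) with $\xi=\xi_\theta$. Invert the affine relation between $S(1,s,w)$ and $m$, and truncate to $[-1,1]$. This turns any $\tilde S$ into an estimator $\tilde m$, set to zero for $s\ge1/2$, with

$$(E\|\tilde m-m_\theta\|_\pi^2)^{1/2}\le C\sup_{\mathcal H}R(\tilde S).$$

Condition on the covariate paths, on the unit exponential variables that generate the event times, and on any randomization. All of these are independent of $\theta$. The data then depend on $\theta$ only through the $n$ signs $\xi_\theta(W_i)$, so $\tilde m$ is one of at most $2^n$ fixed functions.

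The expected maximum of $2^n$ centred normal variables with variances at most $n^{-2}$ is at most $(2\log2/n)^{1/2}$. Hence $E\langle\tilde m,f_\theta\rangle_\pi\le2n^{-1/2}$. By (5) and the Cauchy–Schwarz inequality,

$$
(E\|\tilde m-m_\theta\|_\pi^2)^{1/2}\ge E\langle m_\theta-\tilde m,f_\theta\rangle_\pi\ge cD^{-1/(4H)}-2n^{-1/2}.
$$

The last term is negligible because $D\le\log n$. Since $D\le7\max(1,\log n/\log p)$, the theorem follows. ∎
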